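\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}

\title{Compact Liouville Operators Between Fock Spaces\\ and Their Singular Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This manuscript determines which dynamical systems admit a singular dynamic mode decomposition over exponential dot product kernel spaces, and how quickly the singular values can decay. Rosenfeld and Kamalapurkar showed that the Liouville operator $A_fg=\nabla g\cdot f$ of a polynomial vector field on $\R^n$ is compact from the Fock space $F^2_\alpha$ to $F^2_\beta$ when $0<\alpha<\beta$. For the same pairs of spaces, boundedness, compactness, and membership in each Schatten class are characterized here by the growth of $f$ and of its divergence. For every nonzero polynomial field of degree $d$, the $m$-th singular value is shown to lie between two positive constant multiples of $m^{(d+1)/(2n)}(\alpha/\beta)^{\frac12(n!\,m)^{1/n}}$. Finally, two converse statements are proved. Among nonzero fields, the exponential rate in this formula is the fastest possible, and it is attained exactly by the entire fields with $\log^+|f(z)|=o(|z|^2)$. It is attained up to a power of $m$ exactly by the products of a polynomial field and a scalar exponential $e^{b\cdot z}$.
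\end{abstract}

\section{Introduction}

This manuscript concerns the compactness theorem on which singular dynamic mode decomposition (DMD) rests. That theorem gives a sufficient condition and no rate. It leaves open which dynamics the method covers and how many modes a given accuracy requires.

DMD methods study a system $\dot x=f(x)$ on $\R^n$ through finite rank approximations of a linear operator, which in continuous time is the Liouville operator $A_fg=\nabla g\cdot f$ \cite{RKGJ}. Such approximations can converge in norm only when the operator is compact. Rosenfeld and Kamalapurkar obtained compactness by letting the domain and range differ. Writing $F^2_\mu$ for the native space of the kernel $e^{\mu x^Ty}$, they proved that $A_f:F^2_\alpha\to F^2_\beta$ is compact if $\alpha<\beta$ and $f$ is a polynomial field \cite[Theorem 3.4]{RK}. Their dynamic modes are read off from the singular value decomposition of $A_f$, and the singular value $\sigma_{M+1}(A_f)$ is the smallest operator norm error that a model of rank $M$ can have.

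Upper bounds on these singular values are elementary. Lower bounds are harder when $n\ge2$, because $A_f$ annihilates first integrals and nearly annihilates approximate ones. For instance, if $f(x)=(x_1,-\omega x_2)$ with $\omega>0$, then $A_fx^\gamma=(\gamma_1-\omega\gamma_2)x^\gamma$. The kernel has infinite dimension for rational $\omega$, and small divisors appear for irrational $\omega$. For a nonlinear field no such diagonal form is available in general. The central step below shows that, for any nonzero polynomial field, these effects involve only $O(k^{n-1})$ dimensions of the space of polynomials of degree at most $k$.

Fix $0<\alpha<\beta$, and set
\[
\delta=\beta-\alpha,\qquad \rho=\sqrt{\alpha/\beta},\qquad \kappa_m=(n!\,m)^{1/n}.
\]
The following results are established for $A_f:F^2_\alpha\to F^2_\beta$ in every dimension $n\geq1$.
\begin{enumerate}
\item The operator is compact if and only if $f$ is entire and $(|f(z)|+|\dv f(z)|)e^{-\delta|z|^2/2}$ vanishes at infinity in $\C^n$. Boundedness and the Schatten classes $S_p$, $0<p<\infty$, correspond to membership of the same function in $L^\infty$ and $L^p$ (Theorem \ref{thm:class}).
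\item If $f=e^{b\cdot z}P$, where $b\in\C^n$ and $P$ is a nonzero polynomial field of degree $d$, then
\[
\sigma_m(A_f)\asymp \kappa_m^{(d+1)/2}\rho^{\kappa_m},
\]
with constants independent of $m$. No genericity or nonresonance condition is imposed (Theorem \ref{thm:sharp}).
\item If $f\not\equiv0$ and $A_f$ is bounded, then $\limsup\sigma_m(A_f)^{1/\kappa_m}\ge\rho$, with equality if and only if $\log^+|f(z)|=o(|z|^2)$. Moreover, $\sigma_m(A_f)\rho^{-\kappa_m}$ is bounded by a power of $m$ only for the fields in item 2 (Theorem \ref{thm:converse}).
\end{enumerate}

Several earlier works are close to these statements. The convergence theorem in the sequel \cite{ARK} to \cite{RK} keeps the polynomial hypothesis, and Liouville operators over the Hardy space are studied in \cite{RR}. Item 1 is in the tradition of the criteria for Toeplitz and weighted composition operators on Fock spaces \cite{IZ,TK,Zhu}, and its proof uses the lattice method of Luecking \cite{Lue}; the feature particular to Liouville operators is the divergence. In one complex variable, logarithmic eigenvalue asymptotics for Toeplitz operators with Gaussian decay appear in \cite{LR}. In several variables, rates of the form $\exp(-(c+o(1))m^{1/n})$ are known for Kolmogorov widths \cite{BN} and for certain composition operators \cite{LQR}. To the best of our knowledge, the lower bound in item 2 and the statements in item 3 have no earlier counterpart for vector fields in several variables.

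\section{Reproducing Kernel Hilbert Spaces}

For $z,w\in\C^n$ write $z\cdot w=\sum z_iw_i$. The complexification of the native space of $e^{\mu x^Ty}$ is the Fock space $F^2_\mu$ of entire functions $g=\sum g_\gamma z^\gamma$ with
\[
\|g\|_\mu^2=\sum_\gamma|g_\gamma|^2\frac{\gamma!}{\mu^{|\gamma|}}=\int_{\C^n}|g|^2\,d\lambda_\mu<\infty,\qquad d\lambda_\mu=(\mu/\pi)^ne^{-\mu|z|^2}dz
\]
(cf. \cite{Zhu}). Complexification does not change singular values, so complex scalars are used throughout. If $A_f$ maps $F^2_\alpha$ into $F^2_\beta$, then $f_i=A_fz_i$ is entire. Hence nothing is lost by assuming from now on that $f:\C^n\to\C^n$ is entire.

For a bounded operator $T$, let $\sigma_m(T)$ be its distance to the operators of rank less than $m$. For compact $T$ these are the singular values in decreasing order, and $T\in S_p$ means that $\|T\|_{S_p}^p=\sum\sigma_m(T)^p<\infty$. The letters $c,C$ denote positive constants, which may depend on the dimension, the spaces, the field, and other fixed parameters. The notation $X\asymp Y$ means $cY\le X\le CY$.

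Let $\cH_j$ be the space of homogeneous polynomials of degree $j$, let $\cP_k=\cH_0\oplus\dots\oplus\cH_k$, and let $N_k=\dim\cP_k=\binom{k+n}{n}$, with $N_{-1}=0$. Define $k(m)$ by $N_{k(m)-1}<m\le N_{k(m)}$, so that $k(m)\le\kappa_m\le k(m)+n$. The formula for the norm gives $\|g\|_\beta=\rho^j\|g\|_\alpha$ on $\cH_j$. Thus the inclusion $F^2_\alpha\subset F^2_\beta$ has singular values $\rho^{k(m)}$. The same formula gives
\begin{equation}\label{eq:ladder}
\|\partial_ig\|_\mu\le\sqrt{\mu k}\,\|g\|_\mu,\qquad \|z_ig\|_\mu\le\sqrt{(k+1)/\mu}\,\|g\|_\mu\qquad(g\in\cP_k).
\end{equation}

The Weyl operators $U^\mu_wg(z)=e^{\mu z\cdot\bar w-\mu|w|^2/2}g(z-w)$ are unitary on $F^2_\mu$. They commute with the derivative $D_\mu g:=\nabla g-\mu\bar zg$, and they act on $|g(z)|e^{-\mu|z|^2/2}$ by translation. Consequently, for entire $g$ and $0<p\le\infty$,
\begin{equation}\label{eq:local}
\big(|g(z)|+|D_\mu g(z)|\big)e^{-\mu|z|^2/2}\le C\big\|ge^{-\mu|\cdot|^2/2}\big\|_{L^p(B(z,1))},
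\end{equation}
since at $z=0$ this follows from the sub-mean value inequality and Cauchy's estimate.

\section{Classification of Compact Liouville Operators}

This section replaces the polynomial hypothesis of \cite{RK} with a necessary and sufficient condition. The argument rests on the identities
\begin{equation}\label{eq:ident}
A_fg=f\cdot D_\alpha g+\alpha(\bar z\cdot f)g,\qquad \dv f-\delta\,\bar z\cdot f=\sum_{i=1}^n(D_\delta f_i)_i.
\end{equation}

\begin{theorem}\label{thm:class}
Let $0<\alpha<\beta$, let $f$ be an entire vector field, and set
\[V(z)=\big(|f(z)|+|\dv f(z)|\big)e^{-\delta|z|^2/2}.\]
Then $A_f:F^2_\alpha\to F^2_\beta$ is bounded if and only if $V$ is bounded, and compact if and only if $V(z)\to0$ as $|z|\to\infty$. For $0<p<\infty$, it belongs to $S_p$ if and only if $V\in L^p(\C^n)$.
\end{theorem}

\begin{proof}
Put $W(z)=(|f(z)|+|\bar z\cdot f(z)|)e^{-\delta|z|^2/2}$. The second identity in \eqref{eq:ident} and \eqref{eq:local} give, for $0<p\le\infty$,
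\begin{equation}\label{eq:VW}
W(z)\le C\|V\|_{L^p(B(z,1))},\qquad V(z)\le CW(z)+C\|W\|_{L^p(B(z,1))}.
\end{equation}
The first identity gives
\begin{equation}\label{eq:point}
|A_fg(z)|e^{-\beta|z|^2/2}\le CW(z)\big(|g(z)|+|D_\alpha g(z)|\big)e^{-\alpha|z|^2/2}.
\end{equation}

\emph{Sufficiency.} For $\nu\in\Z^{2n}\subset\C^n$, let $w_\nu$ be the supremum of $W$ over the unit cube centered at $\nu$, and let $B_\nu=B(\nu,1+\sqrt n)$. By \eqref{eq:VW}, the three conditions on $V$ place $(w_\nu)$ in $\ell^\infty$, $c_0$, and $\ell^p$ respectively. Define $T_\nu$ on $F^2_\alpha$ by $\langle T_\nu g,g\rangle_\alpha=\int_{B_\nu}|g|^2d\lambda_\alpha$. By \eqref{eq:point} and \eqref{eq:local},
\begin{equation}\label{eq:dom}
\|A_fg\|_\beta^2\le C\sum_\nu w_\nu^2\langle T_\nu g,g\rangle_\alpha.
\end{equation}
Each $T_\nu$ is conjugate to $T_0$ by a Weyl operator, and $T_0$ acts on $\cH_j$ as a scalar of size at most $C^j/j!$. Hence the $T_\nu$ have a common finite $S_q$ quasinorm for each $q>0$. The map $(a_\nu)\mapsto\sum a_\nu T_\nu$ is bounded from $\ell^\infty$ to the bounded operators because the balls have bounded overlap, and so it sends $c_0$ to compact operators. It sends $\ell^q$ boundedly to $S_q$ for $q\le1$ by subadditivity of $\|\cdot\|_{S_q}^q$, and for $1<q<\infty$ by interpolation. Sufficiency now follows from \eqref{eq:dom} and the min-max principle, with $q=p/2$.

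\emph{Necessity.} By \eqref{eq:VW} it is enough to prove the three conditions for $W$. Let $u_{0,z},\dots,u_{n,z}$ be the images under $U^\alpha_z$ of the constant $1$ and the $n$ coordinate functions. Let $K_w=U_w^\beta1$ be the normalized kernel of $F^2_\beta$, and put
\[M_i(w,z)=\langle A_fu_{i,z},K_w\rangle_\beta=(A_fu_{i,z})(w)e^{-\beta|w|^2/2}.\]
Then $M_0(z,z)=\alpha(\bar z\cdot f(z))e^{-\delta|z|^2/2}$ and $M_i(z,z)=f_i(z)e^{-\delta|z|^2/2}$ for $i\ge1$. Together with \eqref{eq:point}, this shows
\begin{equation}\label{eq:matrix}
W(z)\le C\sum_{i=0}^n|M_i(z,z)|,\qquad |M_i(w,z)|\le CW(w)e^{-\alpha|w-z|^2/4}.
\end{equation}
In particular $W(z)\le C\|A_f^*K_z\|_\alpha$. The unit vectors $K_z$ tend weakly to zero as $|z|\to\infty$, so the bounded and compact cases follow.

Suppose that $A_f\in S_p$, and let $\Lambda$ be a finite subset of $z_0+r\Z^{2n}$, where $r\ge2$. The numbers $\langle g,u_{i,z}\rangle_\alpha$ are $e^{-\alpha|z|^2/2}$ times $g(z)$ or $\alpha^{-1}(D_\alpha g(z))_i$. Hence, by \eqref{eq:local}, the families $(u_{i,z})_{z\in\Lambda}$ and $(K_z)_{z\in\Lambda}$ satisfy Bessel inequalities with constants independent of $\Lambda$, $z_0$, and $r$. The matrices $(M_i(w,z))_{w,z\in\Lambda}$ therefore have $S_p$ quasinorm at most $C\|A_f\|_{S_p}$. If $p\ge1$, this also bounds the $\ell^p$ norms of their diagonals. If $p<1$, remove the off-diagonal entries one at a time and use \eqref{eq:matrix} to get
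\[
\sum_{z\in\Lambda}W(z)^p\le C\|A_f\|_{S_p}^p+C\Big(\sum_{\nu\in\Z^{2n}\setminus\{0\}}e^{-p\alpha r^2|\nu|^2/4}\Big)\sum_{z\in\Lambda}W(z)^p.
\]
For a fixed large $r$, the last term is absorbed on the left. In both cases the sum of $W^p$ over $z_0+r\Z^{2n}$ is bounded uniformly in $z_0$. Integration over $z_0\in[0,r)^{2n}$ gives $W\in L^p$.
\end{proof}

\begin{example}
The divergence cannot be dropped from the criterion. Let $n=2$ and $h(t)=(e^{\delta t^2/2}-1)/t$. The fields $(0,h(x_1))$ and $(h(x_1),0)$ have the same length at every point of $\C^2$. The first is divergence free, and $|h(t)|e^{-\delta|t|^2/2}\le C(1+|t|)^{-1}e^{-\delta(\im t)^2/2}$, so its Liouville operator lies in $S_p$ for all $p>1$. For the second, $|h'(t)|e^{-\delta|t|^2/2}$ is bounded and tends to $\delta$ along the real axis. Its Liouville operator is bounded but not compact.
\end{example}

\section{Singular Values for Polynomial Dynamics}

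The goal of this section is the exact order of $\sigma_m(A_f)$ for polynomial $f$. It is convenient to allow a term of order zero. Throughout the section,
\[
Lg=P\cdot\nabla g+P_0\,g,
\]
where $P$ is a nonzero polynomial field of degree $d\geq0$ and $P_0$ is a scalar polynomial of degree at most $d$. A lower bound for singular values requires a large subspace on which $L$ is bounded below. Section \ref{sec:low} constructs such a subspace at the cost of a power of the degree. Section \ref{sec:high} gives an estimate for the highest degrees that removes this loss.

\subsection{Approximate First Integrals}\label{sec:low}

The following facts from real algebraic geometry will be used. Sets defined by first order formulas from semialgebraic sets are semialgebraic. In a semialgebraic family, the parameters whose fibers have dimension $e$ form a semialgebraic set, and the part of the family over it, if nonempty, has dimension $e$ larger than that set. A semialgebraic function of $R$ is bounded by a power of $R$ for large $R$. For these statements see \cite{BCR}. Finally, if $\Sigma\subset\R^N$ is an algebraic set of dimension at most $e$, defined by polynomials of degree at most $D$, then its intersection with a ball of radius $R$ can be covered by
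\begin{equation}\label{eq:cover}
C(N,D)\,(1+R/\eta)^e
\end{equation}
balls of radius $\eta$ (see \cite[Chapter 5]{YC}, or \cite{ZK}).

The next proof imposes zeros on a net and then examines a maximum point, a device that goes back at least to Siegel \cite{Sie}. Here the net only has to cover a set of real codimension two.

\begin{lemma}\label{lem:low}
There are constants $A,C>0$ such that, for all large $k$, the space $\cP_k$ has a subspace of codimension at most $Ck^{n-1}$ on which $\|Lg\|_\beta\ge k^{-A}\|g\|_\beta$.
\end{lemma}

\begin{proof}
\emph{Step 1: maximum points.} For $a\in\C^n$ and a nonzero polynomial $g$, let
\[[g]_a=\max_{z\in\C^n}|g(z)|e^{-\beta|z-a|^2/2}.\]
If $g\in\cP_k$, then $r^{-k}\max_{|z-a|=r}|g|$ is nonincreasing in $r$, so this maximum is attained at a point $z_*$ with $|z_*-a|\le\sqrt{k/\beta}$. The holomorphic gradient of $|g|^2e^{-\beta|z|^2}$ is $\bar g\,(D_\beta g)\,e^{-\beta|z|^2}$. Applied to $g(\cdot+a)$, this formula has two consequences. First, by \eqref{eq:local}, the function $|g|^2e^{-\beta|z-a|^2}$ has Lipschitz constant at most $C[g]_a^2$. Thus there is $\eta=\eta(n,\beta)>0$ such that $g$ has no zero within distance $2\eta$ of $z_*$. Second, $\nabla g(z_*)=\beta\,\overline{(z_*-a)}\,g(z_*)$, and so
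\begin{equation}\label{eq:max}
Lg(z_*)=\ell_a(z_*)g(z_*),\qquad\text{where}\quad \ell_a(z):=\beta P(z)\cdot\overline{(z-a)}+P_0(z).
\end{equation}

\emph{Step 2: choice of the center.} Let $\Sigma_a=\{z:\ell_a(z)=0\}$. The set $\{(z,a):\ell_a(z)=0\}$ has real dimension at most $4n-2$. Indeed, its fiber over $z$ is an affine space of real dimension $2n-2$ when $P(z)\ne0$, while $\{P=0\}$ has real dimension at most $2n-2$. It follows that the semialgebraic set $G=\{a:\dim_\R\Sigma_a\le2n-2\}$ is dense in $\C^n$.

For $R\ge1$, let $E(R)$ consist of the $\epsilon\in(0,1]$ for which some $a\in G$ with $|a|\le1/R$ has the following property:
\begin{equation}\label{eq:loj}
\text{if } |z|\le R \text{ and } |z-w|\ge\eta \text{ for all } w\in\Sigma_a, \text{ then } |\ell_a(z)|\ge\epsilon.
\end{equation}
For fixed $a$, the points $z$ in \eqref{eq:loj} form a compact set on which $\ell_a$ has no zero. Hence $E(R)$ is a nonempty interval with left endpoint $0$. The function $R\mapsto 1/\sup E(R)$ is semialgebraic, so there is $A_0$ such that $R^{-A_0}\in E(R)$ for all large $R$.

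\emph{Step 3: the subspace.} Take $R=1+\sqrt{(k+d)/\beta}$, and choose $a\in G$ with $|a|\le1/R$ such that \eqref{eq:loj} holds for $\epsilon=R^{-A_0}$. By \eqref{eq:cover}, the set $\Sigma_a\cap B(0,R+\eta)$ is covered by at most $Ck^{n-1}$ balls of radius $\eta$, with $C$ independent of $a$. Consider the subspace of $\cP_k$ consisting of the polynomials that vanish at the centers of these balls.

Let $g\ne0$ belong to this subspace, and let $z_*$ be as in Step 1. Then $|z_*|\le R$, and $z_*$ is farther than $2\eta$ from every center. Hence it is at distance at least $\eta$ from $\Sigma_a$. By \eqref{eq:max} and \eqref{eq:loj},
\[[Lg]_a\ge R^{-A_0}[g]_a.\]
It remains to change norms. On $\cP_{k+d}$, the maxima defining $[\cdot]_a$ and $[\cdot]_0$ are both attained in $|z|\le R$, where $\big||z-a|^2-|z|^2\big|\le3$. These two norms are therefore equivalent on $\cP_{k+d}$, uniformly in $k$. The reproducing property gives $[Lg]_0\le\|Lg\|_\beta$. Cauchy's estimate on the torus $|z_i|^2=\gamma_i/\beta$ and Stirling's formula give $|g_\gamma|^2\gamma!\,\beta^{-|\gamma|}\le Ck^{n/2}[g]_0^2$, whence $\|g\|_\beta\le Ck^n[g]_0$. Thus $\|Lg\|_\beta\ge ck^{-n}R^{-A_0}\|g\|_\beta$, and the lemma follows.
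\end{proof}

\subsection{The Highest Degrees and the Two Sided Estimate}\label{sec:high}

Let $\hat P$ be the homogeneous part of $P$ of degree $d$, let $\hat L=\hat P\cdot\nabla$, and put $\theta=1/(d+1)$.

\begin{lemma}\label{lem:high}
There are constants $c,C>0$ such that, for all large $j$ and all $\epsilon\in[j^{-1/3},1]$, the space $\cH_j$ has a subspace of codimension at most $C\epsilon^\theta j^{n-1}$ on which $\|\hat Lg\|_\beta\ge c\,\epsilon j^{(d+1)/2}\|g\|_\beta$.
\end{lemma}

\begin{proof}
Let $\|\cdot\|_S$ be the $L^2$ norm for the normalized measure on the unit sphere $S\subset\C^n$. For $g\in\cH_j$, polar coordinates give
\begin{equation}\label{eq:sphere}
\|g\|_\beta^2=\frac{(j+n-1)!}{(n-1)!\,\beta^j}\,\|g\|_S^2.
\end{equation}
Since $\sum_i\|\partial_ig\|_\beta^2=\beta j\|g\|_\beta^2$, it follows that $\|\nabla g\|_S^2=j(j+n-1)\|g\|_S^2$. By Euler's identity, for $\zeta\in S$ one has $\nabla g(\zeta)=jg(\zeta)\bar\zeta+\tau(\zeta)$ with $\tau(\zeta)$ orthogonal to $\bar\zeta$. Hence $\|\tau\|_S^2=(n-1)j\|g\|_S^2$. With $s(z)=\hat P(z)\cdot\bar z$, this yields
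\begin{equation}\label{eq:symbol}
\|\hat Lg-jsg\|_S\le C\sqrt j\,\|g\|_S.
\end{equation}

The function $s$ is not identically zero, because $\partial s/\partial\bar z_i=\hat P_i$. The Remez inequality of \cite{BG} implies that, for a fixed real polynomial $Q$ of degree $D\ge1$, the set $\{|Q|\le t\}$ meets the unit ball in volume $O(t^{1/D})$. Apply this to $Q=|s|^2$. By homogeneity, the set $S_\epsilon=\{\zeta\in S:|s(\zeta)|<\epsilon\}$ has measure at most $C\epsilon^\theta$.

If $(\phi_i)$ is an orthonormal basis of $\cH_j$ in $L^2(S)$, then $\sum|\phi_i|^2=\dim\cH_j$ on $S$ by unitary invariance. The quadratic form $\int_{S_\epsilon}|g|^2$ on $\cH_j$ therefore has trace at most $C\epsilon^\theta j^{n-1}$, and at most twice that many of its eigenvalues exceed $1/2$. On the span of the remaining eigenvectors, $\|sg\|_S\ge\epsilon\|g\|_S/\sqrt2$. Since $\epsilon\ge j^{-1/3}$, the estimate \eqref{eq:symbol} gives $\|\hat Lg\|_S\ge j\epsilon\|g\|_S/2$ on this span for large $j$. Applying \eqref{eq:sphere} to $g$ and to $\hat Lg\in\cH_{j+d-1}$ completes the proof.
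\end{proof}

\begin{theorem}\label{thm:sharp}
Let $0<\alpha<\beta$ and $f=e^{b\cdot z}P$, where $b\in\C^n$ and $P$ is a nonzero polynomial vector field of degree $d$. Then there are $c,C>0$ such that the singular values of $A_f:F^2_\alpha\to F^2_\beta$ satisfy
\[
c\,\kappa_m^{(d+1)/2}\rho^{\kappa_m}\le\sigma_m(A_f)\le C\,\kappa_m^{(d+1)/2}\rho^{\kappa_m}\qquad\text{for all }m\ge1.
\]
\end{theorem}

\begin{proof}
With $w=\bar b/\delta$, direct computation gives
\[
A_fU_w^\alpha=e^{\delta|w|^2/2}\,U_w^\beta L,\qquad Lg=P(\cdot+w)\cdot(\nabla g+\alpha\bar wg).
\]
It therefore suffices to prove the estimate for the operators $L$ considered in this section.

\emph{Upper bound.} By \eqref{eq:ladder}, $\|Lg\|_\beta\le C(j+1)^{(d+1)/2}\rho^j\|g\|_\alpha$ on $\cH_j$. Summing over $j\ge k$ shows that $L$ has norm at most $C(k+1)^{(d+1)/2}\rho^k$ on the orthogonal complement of $\cP_{k-1}$. For $k=k(m)$ this complement has codimension less than $m$, which gives the upper bound.

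\emph{Lower bound.} Let $k$ be large, and let $A$ be the constant in Lemma \ref{lem:low}. Let $J$ be the least integer with $\rho^{-J}\ge k^{A+(d+1)/2}$, so that $J=O(\log k)$. Let $E'\subset\cP_{k-J-d-2}$ be the subspace supplied by Lemma \ref{lem:low}. For $g'\in E'$,
\begin{equation}\label{eq:lowpart}
\|Lg'\|_\beta\ge k^{-A}\rho^{k-J}\|g'\|_\alpha\ge k^{(d+1)/2}\rho^k\|g'\|_\alpha.
\end{equation}
For $k-J\le j\le k$, set $\epsilon_j=\max(\rho^{k-j},k^{-1/4})$, and let $E_j\subset\cH_j$ be the subspace supplied by Lemma \ref{lem:high} for $\epsilon=\epsilon_j$. Given $g''=\sum g_j$ with $g_j\in E_j$, put $X=(\sum\epsilon_j^2\|g_j\|_\beta^2)^{1/2}$. Then
\[X\ge k^{-1/4}\|g''\|_\beta\qquad\text{and}\qquad X\ge\rho^k\|g''\|_\alpha.\]
The functions $\hat Lg_j$ are mutually orthogonal, and $\|(L-\hat L)g''\|_\beta\le Ck^{d/2}\|g''\|_\beta$ by \eqref{eq:ladder}. Thus, for large $k$,
\begin{equation}\label{eq:highpart}
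\|Lg''\|_\beta\ge\big(ck^{(d+1)/2}-Ck^{d/2+1/4}\big)X\ge \tfrac c2\,k^{(d+1)/2}\rho^k\|g''\|_\alpha.
\end{equation}
The polynomial $Lg'$ has degree at most $k-J-2$, whereas $Lg''$ has no term of degree below $k-J-1$. So $Lg'\perp Lg''$, and also $g'\perp g''$. By \eqref{eq:lowpart} and \eqref{eq:highpart},
\[\|Lg\|_\beta\ge ck^{(d+1)/2}\rho^k\|g\|_\alpha\qquad\text{for all } g\in E:=E'\oplus E_{k-J}\oplus\dots\oplus E_k.\]
Counting the $d+1$ omitted degrees, the codimension of $E$ in $\cP_k$ is at most
\[
Ck^{n-1}\Big(1+\sum_j\epsilon_j^\theta\Big)\le Ck^{n-1}\Big(1+\frac1{1-\rho^\theta}+(J+1)k^{-\theta/4}\Big)=O(k^{n-1}).
\]
Since $\dim\cH_j\asymp j^{n-1}$, there is a fixed integer $i_0$ such that $\dim E\ge N_{k-i_0}$ for all large $k$. Taking $k=k(m)+i_0$ and applying the min-max principle proves the lower bound for large $m$. In particular every $\sigma_m$ is positive, so the bound holds for all $m$ after $c$ is decreased.
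\end{proof}

\begin{remark}
The ratio $\sigma_m(A_f)/(\kappa_m^{(d+1)/2}\rho^{\kappa_m})$ need not converge. For $f(x)=x$ and $n\ge2$, the singular value $j\rho^j$ is repeated $\dim\cH_j$ times, and $\kappa_m$ increases by $1+o(1)$ across these repetitions.
\end{remark}

\section{Recovering the Form of the Dynamics from the Singular Values}

This section reverses the direction of Theorem \ref{thm:sharp}. An entire function or vector field $h$ is said to have \emph{minimal type} (with respect to order two) if $\log^+|h(z)|=o(|z|^2)$. Let $e_\gamma=\sqrt{\beta^{|\gamma|}/\gamma!}\,z^\gamma$. For a scalar entire function with $|h(z)|\le Ce^{\delta|z|^2/2}$, define the Gram determinant
\[
\Delta_k(h)=\det\big(\langle he_\gamma,he_{\gamma'}\rangle_\beta\big)_{|\gamma|,|\gamma'|\le k}.
\]
The first lemma bounds these determinants, for the components of $f$, by the singular values of $A_f$. The second extracts the growth of a function from its determinants.

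\begin{lemma}\label{lem:det}
Suppose that $A_f:F^2_\alpha\to F^2_\beta$ is bounded, and let $h=v\cdot f$ with $v\in\C^n$. Then there is $C$ such that, for all $k\ge1$,
\begin{equation}\label{eq:det}
\Delta_k(h)^{1/2}\le\big(C\sqrt k\big)^{N_k}\prod_{m=1}^{N_k}\frac{\sigma_m(A_f)+\rho^k}{\rho^{k(m)}}.
\end{equation}
\end{lemma}

\begin{proof}
By Theorem \ref{thm:class}, $|f(z)|\le Ce^{\delta|z|^2/2}$. For $t\in\C$, define $T_t:(\cP_k,\|\cdot\|_\alpha)\to L^2(\lambda_\beta)$ by
\[T_tg=A_fg+thg=e^{-tv\cdot z}A_f(e^{tv\cdot z}g).\]
Let $|t|=k^{-1/2}$, and let $\chi$ be the indicator function of $B(0,C_0\sqrt k)$. By \eqref{eq:ladder},
\[
\|(1-\chi)T_tg\|_{L^2(\lambda_\beta)}^2\le Ce^{-\alpha C_0^2k/2}\int(|\nabla g|^2+|g|^2)\,d\lambda_{\alpha/2}\le Ck2^ke^{-\alpha C_0^2k/2}\|g\|_\alpha^2.
\]
Fix $C_0$ so large that $\|(1-\chi)T_t\|\le C\rho^k$. The function $\chi e^{-tv\cdot z}$ is bounded uniformly in $k$. Moreover, by \eqref{eq:ladder} and the inequality $k+i\le2ki$,
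\[
\|e^{tv\cdot z}g\|_\alpha\le\sum_{r\ge0}\frac{C^r\sqrt{(k+1)\cdots(k+r)}}{k^{r/2}\,r!}\|g\|_\alpha\le\sum_{r\ge0}\frac{(\sqrt2\,C)^r}{\sqrt{r!}}\|g\|_\alpha.
\]
Thus $\chi T_t$ is $A_f$ composed on each side with uniformly bounded operators, and
\[\sigma_m(T_t)\le C\big(\sigma_m(A_f)+\rho^k\big).\]

The functions $\rho^{|\gamma|}e_\gamma$, $|\gamma|\le k$, form an orthonormal basis of the domain of $T_t$. The exterior product $\bigwedge_\gamma T_t(\rho^{|\gamma|}e_\gamma)$ has norm $\prod_{m\le N_k}\sigma_m(T_t)$. It is a vector valued polynomial in $t$, whose coefficient of $t^{N_k}$ has norm $\Delta_k(h)^{1/2}\prod_{m\le N_k}\rho^{k(m)}$. Cauchy's estimate on the circle $|t|=k^{-1/2}$ gives \eqref{eq:det}.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $h\not\equiv0$ be entire, with $|h(z)|\le Ce^{\delta|z|^2/2}$.
\begin{enumerate}
\item[(a)] $\log\Delta_k(h)\ge-CN_k$ for all $k$.
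\item[(b)] If $\log\Delta_k(h)\le o(k^{n+1})$, then $h$ has minimal type.
\item[(c)] If $\log\Delta_k(h)\le O(k^n\log k)$, then $h=e^{b\cdot z}Q$ for some $b\in\C^n$ and some polynomial $Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\cM(r)$ be the mean of $\log|h|$ over the sphere $|z|=r$. It is a nondecreasing convex function of $\log r$. With the upper bound on $h$, this shows that the mean of $\big|\log|h|\big|$ over that sphere is $O(r^2)$ as $r\to\infty$. Hence $\log|h|$ is integrable against every Gaussian.

Let $q$ be a homogeneous quadratic polynomial, possibly zero, with $|q(z)|\le\delta|z|^2/2$. Choose an orthonormal basis $(\phi_i)$ of $e^q\cP_k\subset F^2_\beta$ for which the functions $he^{-q}\phi_i$ are also orthogonal, and put $B_{k,q}=\sum|\phi_i|^2$. Then $\Delta_k(h)=\Delta_k(e^q)\prod\|he^{-q}\phi_i\|_\beta^2$. Jensen's inequality for the probability measures $|\phi_i|^2d\lambda_\beta$ gives the Szeg\H{o} type bound
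\begin{equation}\label{eq:jensen}
\log\Delta_k(h)\ge\log\Delta_k(e^q)+2\int\big(\log|h|-\re q\big)B_{k,q}\,d\lambda_\beta.
\end{equation}

(a) Take $q=0$, so that $B_{k,0}=\sum_{j\le k}(\beta|z|^2)^j/j!$. The $j$-th term, multiplied by $d\lambda_\beta$, is a radial measure of mass $\dim\cH_j$. After normalization, the mean of $\log(\beta|z|^2)$ under it is $\Gamma'(j+n)/\Gamma(j+n)\ge\log\frac{j+1}2$. Set $r_x=\sqrt{(x+1)/(2\beta)}$. The convexity and monotonicity of $\cM$ give
\begin{equation}\label{eq:mean}
\log\Delta_k(h)\ge2\sum_{j\le k}(\dim\cH_j)\cM(r_j)\ge N_k\big(\cM(r_0)+\cM(r_{k/2})\big),
\end{equation}
where the last step uses that the degrees $j\ge k/2$ account for at least half of $N_k$. This proves (a).

(b) By \eqref{eq:mean}, $\cM(r)=o(r^2)$. The plurisubharmonic functions $u_k(z)=k^{-1}\log|h(\sqrt kz)|$ are thus bounded above by $\delta|z|^2/2+C/k$, and their means over each annulus $r<|z|<r'$, $r>0$, tend to zero. A sequence of subharmonic functions that is locally bounded above either tends to $-\infty$ locally uniformly or has a subsequence converging in $L^1_{\rm loc}$ \cite[Theorem 4.1.9]{Hor}. Hence every subsequence of $(u_k)$ has a further subsequence converging in $L^1_{\rm loc}$ to a plurisubharmonic function $u\le\delta|z|^2/2$.

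The spherical means of $u$ about the origin vanish. So $u$ is harmonic, hence pluriharmonic, and $u(0)=0$. Write $u=\re q$ with $q$ entire and $q(0)=0$. The bound $\re q\le\delta|z|^2/2$ forces $q$ to be a homogeneous quadratic with $|q(z)|\le\delta|z|^2/2$. We claim that $q=0$.

After a unitary change of variables (Takagi's factorization), $q=\frac\beta2\sum t_iz_i^2$ with $1>t_1\ge\dots\ge t_n\ge0$. The orthogonal polynomials for $|e^q|^2d\lambda_\beta$ are then products of Hermite polynomials (cf. \cite{EM}), and
\begin{equation}\label{eq:hermite}
\Delta_k(e^q)=\prod_{|\gamma|\le k}\ \prod_{i=1}^n(1-t_i^2)^{-\gamma_i-1/2}.
\end{equation}
To verify this, it suffices by scaling and taking products to treat $n=\beta=1$. The function $\Omega=e^{tz^2/2}$ has $\|\Omega\|_1^2=(1-t^2)^{-1/2}$ and is annihilated by $Y=\partial-tz$. Since $Y^*=z-t\partial$ and $[Y,Y^*]=1-t^2$, the functions $(Y^*)^j\Omega$ are orthogonal, with squared norms $j!(1-t^2)^{j-1/2}$. Each is $\Omega$ times a polynomial with leading term $(1-t^2)^jz^j$. The monic orthogonal polynomials thus have squared norms $j!(1-t^2)^{-j-1/2}$, which is \eqref{eq:hermite}. In particular, if $q\ne0$, then $\log\Delta_k(e^q)\ge ck^{n+1}$.

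Next, $B_{k,q}(z)$ is the maximum of $|\phi(z)|^2$ over the unit vectors $\phi=e^qg$ with $g\in\cP_k$. Such a vector satisfies $|\phi(z)|^2\le e^{\beta|z|^2}$. So $|g|^2\le C^k$ on $B(0,\sqrt k)$, and therefore $|g(z)|^2\le(C|z|^2/k)^k$ outside that ball. For a sufficiently large constant $C_1$, it follows that
\[
B_{k,q}(z)e^{-\beta|z|^2}\le1\ \text{ for all }z,\qquad B_{k,q}(z)e^{-\beta|z|^2}\le e^{-\alpha|z|^2/2}\ \text{ for }|z|\ge C_1\sqrt k.
\]
Inserting these bounds in \eqref{eq:jensen} and rescaling gives
\[
\log\Delta_k(h)\ge\log\Delta_k(e^q)-Ck^{n+1}\|u_k-\re q\|_{L^1(B(0,C_1))}-C.
\]
If $q\neq0$, this contradicts the hypothesis along the chosen subsequence. The claim follows, and so $u_k\to0$ in $L^1_{\rm loc}$. The sub-mean value inequality now gives $\sup_{|z|\le1}u_k\le o(1)$, which says that $h$ has minimal type.

(c) Here \eqref{eq:mean} gives $\cM(r)=O(\log r)$, so the slope of $\cM$ as a function of $\log r$ is bounded. By Jensen's formula, this slope is a constant multiple of $r^{2-2n}$ times the $(2n-2)$-dimensional volume of the zero divisor of $h$ in $B(0,r)$. For $n=1$, it follows that $h$ has finitely many zeros. For $n\ge2$, a theorem of Stoll \cite{Sto} states that an analytic hypersurface of $\C^n$ whose volume in $B(0,r)$ is $O(r^{2n-2})$ is algebraic. In either case $h=Qe^\varphi$, with $Q$ a polynomial and $\varphi$ entire.

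Choose a vector $w\neq0$ at which the top homogeneous part of $Q$ is nonzero. The leading coefficient of $t\mapsto Q(z+tw)$ does not depend on $z$, so the mean of $\log|Q(z+tw)|$ over $|t|=1$ is bounded below uniformly in $z$. Hence, by (b),
\[\re\varphi(z)\le C+\max_{|t|=1}\log|h(z+tw)|\le o(|z|^2).\]
By the Borel--Carath\'eodory inequality, $\varphi$ is affine.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $0<\alpha<\beta$, and let $f\not\equiv0$ be a vector field for which $A_f:F^2_\alpha\to F^2_\beta$ is bounded. Write $\sigma_m=\sigma_m(A_f)$.
\begin{enumerate}
\item[(a)] One has $\limsup_{m\to\infty}\sigma_m^{1/\kappa_m}\ge\rho$. Equality holds if and only if $f$ has minimal type, and in that case $\sigma_m^{1/\kappa_m}\to\rho$.
\item[(b)] One has $\sigma_m=O(m^A\rho^{\kappa_m})$ for some $A$ if and only if $f=e^{b\cdot z}P$ for some $b\in\C^n$ and some polynomial field $P$. In that case
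\[\deg P=-1+2\lim_{m\to\infty}\frac{\log(\sigma_m\rho^{-\kappa_m})}{\log\kappa_m}.\]
\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $f$ has minimal type, then so does $\dv f$ by Cauchy's estimate. By Theorem \ref{thm:class}, $A_f:F^2_\mu\to F^2_\beta$ is then bounded for every $\mu\in(\alpha,\beta)$. Composing with the inclusion $F^2_\alpha\subset F^2_\mu$ gives $\sigma_m\le C_\mu(\alpha/\mu)^{k(m)/2}$. Letting $\mu\to\beta$ shows that
\begin{equation}\label{eq:limsup}
\limsup\sigma_m^{1/\kappa_m}\le\rho.
\end{equation}
It remains to show that \eqref{eq:limsup} implies both that $f$ has minimal type and that $\sigma_m^{1/\kappa_m}\to\rho$.

Assume \eqref{eq:limsup}. For each $\epsilon>0$, one has $\sigma_m\le C_\epsilon(\rho e^\epsilon)^{k(m)}$. So the factors in the product in \eqref{eq:det} are at most $e^{o(k)}$, uniformly in $m\le N_k$. By Lemmas \ref{lem:det} and \ref{lem:growth}(b), every component of $f$ has minimal type.

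Suppose that $\sigma_m^{1/\kappa_m}$ does not tend to $\rho$. Then there is $\epsilon>0$ such that $\sigma_m\le\rho^{(1+\epsilon)k(m)}$ for infinitely many $m$. For such an $m$, put $j=k(m)$ and $k=\lfloor(1+\epsilon)j\rfloor$. Every index $m'$ with $j<k(m')\le k$ has $\sigma_{m'}\le\rho^k$, so its factor in \eqref{eq:det} is at most $2\rho^{k-k(m')}$. For a nonzero component $h$ of $f$ and large such $m$, this gives
\[
\tfrac12\log\Delta_k(h)\le o(k^{n+1})+(\log\rho)\sum_{j<i\le k}(k-i)\dim\cH_i\le-ck^{n+1},
\]
which contradicts Lemma \ref{lem:growth}(a).

(b) Sufficiency and the formula for the degree follow from Theorem \ref{thm:sharp}. Conversely, if $\sigma_m=O(m^A\rho^{\kappa_m})$, then every factor in \eqref{eq:det} is at most $Ck^C$. By Lemmas \ref{lem:det} and \ref{lem:growth}(c), each function $v\cdot f$ is a polynomial times an exponential $e^{b\cdot z}$, where $b$ may depend on $v$. If $f_i=Q_ie^{b_i\cdot z}$ and $f_l=Q_le^{b_l\cdot z}$ are nonzero components, then $f_i+f_l$ has this form as well. Distinct exponentials are linearly independent over the polynomials, so $b_i=b_l$. Hence all components share one exponential factor.
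\end{proof}

\section{Discussion}

The singular DMD of \cite{RK} needs only the compactness of $A_f$, so Theorem \ref{thm:class} describes its exact scope over these pairs of spaces. The finite rank representations of \cite{RK,ARK} converge in norm for any compact operator, provided that the occupation kernels and kernel differences have dense spans \cite[Proposition 6]{ARK}. Under that density assumption, they therefore converge for every field in the compact class of Theorem \ref{thm:class}. This class contains all fields whose entries are polynomials in the coordinates and in sines, cosines, and exponentials of linear forms, such as the pendulum and Kuramoto models. These fields have minimal type. By Theorem \ref{thm:converse}(a), the nonzero ones have the same exponential rate as polynomial fields.

Theorem \ref{thm:sharp} measures the cost of operator norm accuracy. A representation built from $M$ occupation kernels has rank at most $M$. For a nonzero polynomial field of degree $d$, its error is thus at least $c\,\kappa_M^{(d+1)/2}\rho^{\kappa_M}$, however the trajectories are selected. The proof of the upper bound shows that composing $A_f$ with Taylor truncation attains this order with rank at most $M$. It is not claimed that representations built from trajectories attain it. The constant in the lower bound depends on the field and has not been made explicit.

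\section{Conclusion}

For Liouville operators from $F^2_\alpha$ to $F^2_\beta$ with $0<\alpha<\beta$, compactness is decided by the growth of the vector field and its divergence. For nonzero polynomial fields, the order of the singular values is determined by the dimension, the degree, and the ratio $\alpha/\beta$, regardless of resonances or first integrals. Conversely, singular values of that order identify the field as a polynomial field of that degree, up to a scalar factor $e^{b\cdot z}$.

\end{document}
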